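# A Sharp Memory Threshold for Output-Feedback Compensation of Large Uncertainties in LTI Systems and a Class of LPV Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the state is measured, high-bandwidth compensation can tolerate matched uncertainties of any size. Under output feedback, unstable zeros limit time-invariant designs. This paper determines when they limit every design. The uncertainty may be unmatched, and it is bounded by $L$ times the past peak of a linear function of the state, discounted at a rate $\mu>0$. For stabilizable and detectable linear time-invariant (LTI) plants whose control and uncertainty channels have no imaginary-axis zeros, we identify two subspace conditions and a number $\lambda^*$ computed from the unstable zeros of these channels. If the conditions hold and $\mu>\lambda^*$, then for every $L$ a linear periodic controller achieves exponential input-to-state stability. If a condition fails or $\mu<\lambda^*$, then for large $L$ no causal controller guarantees a uniform bound on the state. When $\lambda^*>0$, LTI controllers tolerate only a bounded $L$, even for constant uncertain gains. For rate-bounded linear parameter-varying (LPV) plants in a triangular form with output-dependent uncertainties, under assumptions on observability, achievable decay rate and uncertainty directions, the threshold is the growth exponent of the zero dynamics.

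## I. Introduction

*Uncertainty compensation* is the common idea behind $\mathcal L_1$ adaptive control and disturbance observers: the uncertainty is estimated quickly and cancelled through a low-pass filter. Zhao, Snyder, Hovakimyan and Cao [1] developed such an architecture for LPV systems with unmatched, state-dependent uncertainties. Its stability condition is a small-gain inequality in peak-to-peak gains. They point out that a large bandwidth satisfies the condition when the uncertainty is matched, that the condition may be conservative, and that the output-feedback case remains to be treated. This leads to a basic question. *For which plants can output feedback tolerate an uncertainty of arbitrary size?*

*Unstable zeros* are the known obstacle. High-bandwidth observers require a minimum-phase plant [3], [4]. Designs that admit unstable zeros impose a small-gain condition [2, Ch. 4] or assume that an auxiliary robust stabilization problem is solvable [5]. For LTI controllers, the gain of the uncertainty loop can be made arbitrarily small under the conditions for almost disturbance decoupling found by Weiland and Willems [6]. As in $H_\infty$ control [7], these consist of a control condition, an estimation condition and a condition coupling the two.

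*Time-varying and nonlinear controllers* are understood at two extremes. For several classes of unstructured gain-bounded uncertainties they do not improve the LTI margin [8], [9], and the same holds for linear time-varying controllers in the peak-to-peak setting [10]. For parameters that are constant or vary at a bounded rate, they can do much better [11], [12]. A recent result of this kind, for state feedback and compact sets of fixed plants, is [13]. Between the extremes are uncertainties that may change arbitrarily fast but eventually forget their past input. Bounds with exponential forgetting are standard in robust adaptive control [14]. An ordinary small-gain analysis discards the forgetting rate. We show that this rate decides whether the coupling condition is needed.

*Statement of Contributions.* The contributions are threefold.

1. For stabilizable and detectable LTI plants without imaginary-axis zeros, we characterize when some causal controller exists for every uncertainty size (Theorem 1). The control and estimation conditions remain necessary. The coupling condition is replaced by a threshold: the uncertainty must forget faster than the coupled unstable zeros grow. The boundary case is also settled when a dominant coupled zero is semisimple, and the margin then jumps from a finite value to infinity.
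2. Above the threshold, a linear periodic controller suffices. If there is a coupled unstable zero, LTI controllers of all orders have a bounded margin even against constant gains (Theorem 2). The improvement over LTI design is therefore unbounded on a fixed plant.
3. For the triangular LPV plants of Section IV-B, with output-dependent uncertainty and under Assumptions 4 and 5, the threshold is the growth exponent $\lambda_\Theta$ of the zero dynamics (Theorem 3). If in addition $|\lambda_\Theta|<\mu$ and the zero dynamics can be stabilized at rate $\mu$, the supremum of the decay rates attainable for every uncertainty size is $(\mu-\lambda_\Theta)/2$ (Corollary 1).

The input gain is known throughout, and the objective is input-to-state stability rather than tracking. Several ingredients come from earlier work. Alternating between observation and control appears in [15], [16]. Motions hidden by unstable zeros underlie zero-dynamics attacks [17]. Theorem 2 uses the function-theoretic view of gain margins from [18]. To our knowledge, the threshold and its two-sided proof are new.

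Section II states the problem and Section III collects basic lemmas. Section IV describes the controllers, Section V contains the main results, and Section VI gives an example.

We write $|\cdot|$ for the Euclidean norm and its induced norm, and
$$\|g\|_{\alpha,t}\triangleq\sup_{0\le s\le t}e^{-\alpha(t-s)}|g(s)|.$$
Signals are measurable and locally bounded. A matrix is *antistable* if all its eigenvalues have positive real part. A rational matrix, possibly improper, is *stable* if it has no finite pole in $\operatorname{Re}s\ge0$.

## II. Problem Statement

Consider the plant
$$\dot x=A(\theta)x+B(\theta)u+E(\theta)w+d,\qquad y=Cx+\nu,\qquad z=Hx,\qquad x(0)=x_0. \tag{1}$$
Here $u$ is the control, $y$ is the measurement, $d$ is a disturbance and $\nu$ is measurement noise. The uncertainty $w$ is driven by $z$, which need not be measured. No matching between $E$ and $B$ is assumed.

**Assumption 1.** (Bounded parameters and rates) The parameter $\theta$ is measured and absolutely continuous, with $\theta\in\Theta$ and $\dot\theta\in\Theta_d$. Both sets are compact boxes, and $0$ is interior to $\Theta_d$. The matrices in (1) are known and continuous in $\theta$.

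**Assumption 2.** (Fading memory) For known $L,\mu>0$ and an unknown $m_0\ge0$,
$$|w(t)|\le L\,m(t),\qquad m(t)\triangleq\max\{m_0e^{-\mu t},\ \|z\|_{\mu,t}\}. \tag{2}$$

*Remark 1.* An uncertainty $f(t,z)$ that is globally $L$-Lipschitz in $z$ satisfies (2) for every $\mu$, after $Ef(t,0)$ is moved into $d$. A time-varying delay of at most $\bar\tau$ in its argument changes $L$ to $Le^{\mu\bar\tau}$. Unmodeled dynamics with impulse response $g$ satisfy (2) with $L=\int_0^\infty e^{\mu t}|g(t)|dt$ when this integral is finite. A peak-to-peak small-gain argument uses only the weaker inequality with $\mu=0$.

A *controller* is any causal map $(y,\theta)\mapsto u$ for which the closed loop has a unique solution on every interval $[0,t]$, for all $x_0$, all admissible $\theta$ and all signals $w,d,\nu$. It may be nonlinear, time-varying or adaptive.

**Definition 1.** A controller *tolerates* $(L,\mu)$ if there are $M,\alpha>0$ such that every closed-loop solution satisfying Assumptions 1 and 2 obeys
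$$|x(t)|+|u(t)|\le M\mathcal E(t),\qquad \mathcal E(t)\triangleq e^{-\alpha t}(|x_0|+m_0)+\|d\|_{\alpha,t}+\|\nu\|_{\alpha,t}. \tag{3}$$
The *margin* $L^*(\mu)$ is the supremum of the $L$ for which such a controller exists.

The margin is nondecreasing in $\mu$. Our negative results exclude a much weaker guarantee than (3).

**Definition 2.** A *test solution* is a closed-loop solution satisfying Assumptions 1 and 2 with $d=0$, $\nu=0$, $m_0=1$ and $|x_0|\le L$. A controller is *defeated* if $\sup|x(t)|=\infty$, the supremum being over all test solutions and all $t\ge0$.

The goal is to determine when $L^*(\mu)=\infty$.

## III. Preliminaries and Basic Lemmas

### A. Coupled unstable zeros

In this subsection the plant is LTI. Consider the matrix equations
$$AN+EK=NS,\qquad CN=0,\qquad S\text{ antistable}, \tag{4}$$
$$PA=FP+GH,\qquad PB=0,\qquad F\text{ antistable}. \tag{5}$$
Equation (4) describes growing motions that $w$ can hide from $y$. Equation (5) describes unstable coordinates $Px$ that $u$ can influence only through $z$.

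Two solutions of (4) can be joined into one with block-diagonal $S$. Hence there is a solution whose $\operatorname{im}N$ contains that of every other. Likewise, there is a solution of (5) with the largest row space of $P$. We fix such maximal solutions, allowing $N=0$ or $P=0$. They can be computed by the standard algorithms of geometric control [19].

The control and estimation conditions are
$$PE=0,\qquad HN=0. \tag{6}$$
The coupling condition for LTI controllers is $PN=0$. Under (6), multiplying (4) by $P$ gives $F(PN)=(PN)S$, so $\operatorname{im}PN$ is $F$-invariant.

**Definition 3.** Suppose (6) holds. The set $\Lambda$ of *coupled zeros* is the spectrum of $F$ on $\operatorname{im}PN$. We put $\lambda^*\triangleq\max_{\lambda\in\Lambda}\operatorname{Re}\lambda$, with $\lambda^*\triangleq0$ if $PN=0$.

Since $FPx=PAx$ for $x\in\operatorname{im}N$, the set $\Lambda$ does not depend on the choice of maximal solutions.

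**Assumption 3.** (Regularity) The pair $(A,B)$ is stabilizable, $(C,A)$ is detectable, and the matrices
$$\begin{bmatrix}A-sI&B\\H&0\end{bmatrix},\qquad\begin{bmatrix}A-sI&E\\C&0\end{bmatrix}$$
have constant rank on the imaginary axis.

No squareness, invertibility or relative degree is required. Choose $K_b,L_b$ with $A+BK_b$ and $A+L_bC$ Hurwitz, and apply the baseline controller
$$\dot{\hat x}=A\hat x+Bu-L_b(y-C\hat x),\qquad\hat x(0)=0,\qquad u=K_b\hat x+v.$$

**Lemma 1.** Under Assumption 3, the resulting system with state $(x,x-\hat x)$, input $v$ and measurement $y-C\hat x$ has the form (1). It has a Hurwitz state matrix and satisfies Assumption 3. Condition (6) and the set $\Lambda$ are unchanged.

*Proof.* The new matrices are
$$\bar A=\begin{bmatrix}A+BK_b&-BK_b\\0&A+L_bC\end{bmatrix},\quad\bar B=\begin{bmatrix}B\\0\end{bmatrix},\quad\bar E=\begin{bmatrix}E\\E\end{bmatrix},\quad\bar C=[0\ \ C],\quad\bar H=[H\ \ 0],$$
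and the new disturbance is $(d,d+L_b\nu)$. The two channel transfer matrices are $H(sI-A-BK_b)^{-1}B$ and $C(sI-A-L_bC)^{-1}E$. They have constant rank on the imaginary axis by Assumption 3.

If $(N_1;N_2)$ solves the new (4), then $N_2$ solves the old one and $(A+BK_b)(N_1-N_2)=(N_1-N_2)S$. The two spectra are disjoint, so $N_1=N_2$. If $[P_1\ P_2]$ solves the new (5), then $P_1$ solves the old one and $P_2(A+L_bC)=FP_2$, so $P_2=0$. Conversely, $(N;N)$ and $[P\ 0]$ are solutions. They are therefore maximal, and they give the same $PE$, $HN$, $PN$ and $F$. ∎

We may thus assume that $A$ is Hurwitz when constructing a controller. Define
$$\mathcal T_1=H(sI-A)^{-1}E,\qquad\mathcal T_2=H(sI-A)^{-1}B,\qquad\mathcal T_3=C(sI-A)^{-1}E.$$
The next lemma provides an exact compensator whose only unstable poles are coupled zeros. Its proof is in the Appendix.

**Lemma 2.** Let $A$ be Hurwitz, and let Assumption 3 and (6) hold. There is a real rational matrix $Q$ such that $\mathcal T_2Q\mathcal T_3=\mathcal T_1$, both $\mathcal T_2Q$ and $Q\mathcal T_3$ are stable, and every finite pole of $Q$ in $\operatorname{Re}s\ge0$ belongs to $\Lambda$.

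### B. A periodic small-gain lemma

For a period $T\ge2$, put $I_k=[kT,(k+1)T)$ and
$$W_0\triangleq0,\qquad W_k\triangleq\sup_{kT-1\le t<kT}|w(t)|\quad(k\ge1).$$

**Lemma 3.** Let $0<a<b\le\mu$, $c\ge1$ and $L>0$. There are $T\ge2$ and $c_T>0$ with the following property. Let $0<\alpha\le1/(2T)$, let (2) hold, and let $e^{\alpha t}\delta(t)$ be nondecreasing with $\delta(0)\ge m_0$. Suppose that numbers $p_k\ge0$, with $p_0=0$, satisfy
$$|z(t)|\le c\,p_ke^{-b(t-kT)}+\delta(t),\qquad t\in I_k,\ k\ge0, \tag{7}$$
$$p_k\le c\left(e^{-bT}p_{k-1}+W_k+e^{aT}W_{k-1}\right)+\delta(kT),\qquad k\ge1. \tag{8}$$
Then $p_k+\|w\|_{\alpha,t}\le c_T\delta(t)$ for all $k$ and $t\in I_k$.

*Proof.* Take $T\ge\max\{2,1/b\}$, so that $\alpha\le\mu$. Let $\bar p_k=\max_{j\le k}e^{-(k-j)}p_j$. Since $b\le\mu$ and $bT\ge1$, (7) gives
$$m(t)\le c\,\bar p_ke^{-b(t-kT)}+\delta(t),\qquad t\in I_k. \tag{9}$$
Using $\bar p_{k-2}\le e\,\bar p_{k-1}$ for $k\ge2$, we obtain
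$$\max\{W_k,W_{k-1}\}\le L\left(ce^{b+1}e^{-bT}\bar p_{k-1}+e\,\delta(kT)\right).$$
Substitution in (8) yields
$$p_k\le c(1+2cLe^{b+1})e^{(a-b)T}\,\bar p_{k-1}+(1+2cLe^{aT+1})\,\delta(kT).$$
Since $a<b$, we can choose $T$ so that the first coefficient is at most $1/e$. Then
$$\bar p_k\le\bar p_{k-1}/e+(1+2cLe^{aT+1})\delta(kT).$$
Because $\delta(jT)\le e^{(k-j)/2}\delta(kT)$ for $j\le k$, a geometric sum bounds $\bar p_k$ by a constant times $\delta(kT)$. The claim follows from (9) and (2). ∎

## IV. Periodic Compensation of Unmatched Uncertainties

### A. Proposed control architecture for LTI plants

Let the hypotheses of Lemma 2 hold. Split
$$Q=Q_s+C_q(sI-A_q)^{-1}B_q,$$
where $Q_s$ is stable, the realization is minimal, and the spectrum of $A_q$ lies in $\Lambda$. Let $\Pi$ and $\Sigma$ solve the Sylvester equations
$$\Pi A-A_q\Pi=B_qC,\qquad\Sigma A_q-A\Sigma=BC_q. \tag{10}$$
These give
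$$Q\mathcal T_3=Q_s\mathcal T_3+C_q\Pi(sI-A)^{-1}E-C_q(sI-A_q)^{-1}\Pi E,$$
$$\mathcal T_2Q=\mathcal T_2Q_s-H(sI-A)^{-1}\Sigma B_q+H\Sigma(sI-A_q)^{-1}B_q.$$
Both left sides are stable, so the last term in each line vanishes. By minimality,
$$\Pi E=0,\qquad H\Sigma=0. \tag{11}$$
It follows that
$$\mathcal T_0\triangleq\mathcal T_2Q_s\mathcal T_3=\mathcal T_1-\mathcal T_2C_q\Pi(sI-A)^{-1}E \tag{12}$$
is stable and strictly proper.

On the unobservable subspace of $(C,A)$, (10) reads $\Pi A=A_q\Pi$, so $\Pi$ vanishes there. Dually, $\operatorname{im}\Sigma$ lies in the reachable subspace of $(A,B)$. The two Gramians on $[0,1]$ therefore provide continuous kernels $O$ and $R$ with
$$\int_0^1O(\tau)Ce^{A\tau}d\tau=\Pi e^{A},\qquad\int_0^1e^{-A\tau}BR(\tau)\,d\tau=\Sigma. \tag{13}$$
Set $R(\tau)=0$ for $\tau>1$.

**State Predictor:** Let
$$\dot x_u=Ax_u+Bu,\qquad x_u(0)=0,\qquad\tilde y=y-Cx_u. \tag{14}$$

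**Estimation Law:** The unstable part of $Q$ runs freely within each period and is then reset from the last unit of data:
$$\dot q=A_qq+B_q\tilde y\ \text{ on }I_k,\qquad q(0)=0,\qquad q(kT)=\int_0^1O(\tau)\tilde y(kT-1+\tau)\,d\tau\quad(k\ge1). \tag{15}$$
The jumps are $J_k=q(kT)-q(kT^-)$, with $J_0=0$.

**Control Law:** Let $\mathcal C(s)=(1+\epsilon s)^{-l}$, where $0<\epsilon\le1$ and $l\ge1$ makes $\mathcal CQ_s$ proper. With zero initial filter states,
$$u(t)=-(\mathcal CQ_s\tilde y)(t)-C_qq(t)-R(t-kT)J_k,\qquad t\in I_k. \tag{16}$$

*Remark 2.* The last term in (16) confines the effect of a reset on $z$ to one unit of time. The uncertainty then has almost a full period in which to forget it. The next reset error is smaller by a factor of order $Le^{-\mu T}$, and it grows by roughly $e^{\lambda^*T}$ before it is corrected. The threshold comes from comparing these two factors.

### B. Proposed control architecture for LPV plants

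Consider plants (1) with state $(x_1,\dots,x_\rho,\eta)$ and
$$\begin{aligned}\dot x_i&=x_{i+1}+\sum_{j=1}^iA_{ij}(\theta)x_j+A_{i0}(\theta)\eta+E_i(\theta)w+d_i,\qquad1\le i\le\rho,\\ \dot\eta&=F(\theta)\eta+G(\theta)x_1+d_0,\qquad y=x_1+\nu,\qquad z=x_1.\end{aligned} \tag{17}$$
The blocks $x_i$ have the dimension of $u$, and $x_{\rho+1}\triangleq B_0(\theta)u$ with $B_0(\theta)$ invertible. The terms $E_iw$ with $i<\rho$ are unmatched.

Let $\Phi_\theta$ be the transition matrix of the zero dynamics $\dot\eta=F(\theta)\eta$. Its *growth exponent* $\lambda_\Theta$ is the infimum of all $a$ such that $|\Phi_\theta(t,s)|\le ce^{a(t-s)}$ for some $c$, all admissible $\theta$ and all $t\ge s$.

**Assumption 4.** (Observability and fast stabilizability) For every admissible $\theta$, the plant without $w,d,\nu$ is observable on $[0,1]$. There is a Lipschitz matrix $K_\eta(\theta)$ such that $\dot\eta=(F+GK_\eta)(\theta)\eta$ is uniformly exponentially stable with a rate $\beta>\max\{0,\lambda_\Theta\}$.

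**Assumption 5.** (The uncertainty can mask $\eta$) There is a continuous matrix $K(\theta)$ with $E_i(\theta)K(\theta)=-A_{i0}(\theta)$ for all $i$.

The controller uses only Assumption 4, and the converse uses only Assumption 5.

**Estimation Law:** At each time $kT$, $k\ge1$, estimate $x(kT)$ by least squares from $u$, $y$ and $\theta$ on $[kT-1,kT]$, using the model without $w,d,\nu$. Let $\hat\eta(kT)$ be the $\eta$-component of the estimate, and let $\hat\eta(0)=0$.

**State Predictor:** Within each period,
$$\dot{\hat\eta}=F(\theta)\hat\eta+G(\theta)y_d,\qquad y_d(t)=\min\{1,\operatorname{dist}(t,T\mathbb Z)\}\,K_\eta(\theta)\hat\eta(t). \tag{18}$$

**Control Law:** Fix a proper LTI controller $D(s)$ that internally stabilizes $s^{-\rho}I$ in positive feedback. With zero initial state,
$$u=\epsilon^{-\rho}B_0^{-1}(\theta)\,D(\epsilon s)(y-y_d). \tag{19}$$

## V. Stability and Performance Analysis

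### A. Limits that apply to every controller

Fix a parameter trajectory and a controller that is not defeated. Then the supremum $\bar m$ of $m(t)$ over all test solutions and all times is finite, and $\bar m\ge1$. Each lemma below shows that this is impossible when $L$ exceeds a constant independent of the controller.

**Lemma 4.** If the plant is LTI and $PE\ne0$, then every controller is defeated for all sufficiently large $L$.

*Proof.* By (5), $\frac{d}{dt}Px=FPx+Gz+PEw$. Since $F$ is antistable, a bounded solution satisfies
$$Px(t_*)=-\int_0^\infty e^{-F\tau}(Gz+PEw)(t_*+\tau)\,d\tau. \tag{20}$$
Choose $\phi$ on $[0,1]$ with $|\phi|\le1$ and $g\triangleq\int_0^1e^{-F\tau}PE\phi(\tau)d\tau\ne0$.

Take any test solution and any $t_*$. Keep $w$ up to $t_*$, continue it by $\pm Le^{-\mu}m(t_*)\phi(t-t_*)$ for one unit of time, and then set it to zero. Both continuations are test solutions with the same $x(t_*)$. Subtracting their identities (20) gives
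$$Le^{-\mu}m(t_*)|g|\le\bar m\int_0^\infty|e^{-F\tau}G|\,d\tau.$$
Letting $m(t_*)$ approach $\bar m$ bounds $L$. ∎

The other two lemmas change the past of a solution without changing what the controller has seen. Call $(x_h,w_h)$ a *hidden motion* on $[0,t_1]$ if $\dot x_h=Ax_h+Ew_h$ and $Cx_h=0$ there. To *add* it to a solution means to replace $x_0$ by $x_0+x_h(0)$ and $w$ by $w+w_h\mathbf 1_{[0,t_1]}$. By causality and uniqueness, on $[0,t_1]$ the new solution is $x+x_h$, with the same $y$ and $u$.

Fix $a>0$. A test solution has *reserve* $r>0$ at time $t_*$ if $w=0$ after $t_*$ and
$$|w(t)|\le L\left(m(t)-re^{-a(t_*-t)}\right)\quad(0\le t\le t_*),\qquad|x_0|\le L\left(1-re^{-at_*}\right). \tag{21}$$
Every reserve satisfies $r\le m(t_*)\le\bar m$. It is *tight* if $r=m(t_*)$. The solution with $x_0=0$ and $w=0$ has tight reserve $1$ at time $0$.

Any reserve can be *tightened*. Since $m$ is continuous and bounded, there is a first $t'\ge t_*$ with $re^{a(t'-t_*)}=m(t')$. The same solution has this tight reserve at $t'$.

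**Lemma 5.** If the plant is LTI and $HN\ne0$, then every controller is defeated for all sufficiently large $L$.

*Proof.* Choose $a>0$ with $S-aI$ antistable, and $h$ with $HNh\ne0$. Let $x_h=Ne^{St}h$, $w_h=Ke^{St}h$ and $z_h=Hx_h$. Scale $h$ so that each of these three signals has norm at most $e^{at}/4$ for $t\le0$.

Modulo the unobservable subspace of $(HN,S)$, the map $h\mapsto\max_{[0,1]}|HNe^{St}h|$ is a norm, and $S-aI$ remains antistable. Hence there is $c_0\in(0,1]$ with
$$\max_{[i-1,i]}|z_h|\ge c_0e^{ai},\qquad i\ge1. \tag{22}$$
Put $c_1=c_0e^{-2\mu-a}/4$, and fix an integer $n\ge1$ with $c_1e^{an}/n\ge2$. Let $L\ge1$ be so large that $\max_{[0,n]}|w_h|\le Lc_1/n$.

Take a solution with tight reserve $r$ at $t_*$. For $j=0,\dots,n$, add the hidden motion $(jr/n)(x_h,w_h)(\cdot-t_*)$ on $[0,t_*+n]$, and mark the result by a superscript $j$. At a time $t\le t_*$, each of $w$ and $m$ changes by at most $re^{-a(t_*-t)}/4$. The initial state changes by at most $re^{-at_*}/4$. So the inequalities (21) remain valid with $r/2$.

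By (22) and the triangle inequality, for each $i\in\{1,\dots,n\}$ at most one $j$ satisfies
$$\max_{[t_*+i-1,\,t_*+i]}|z^j|<c_0re^{ai}/(2n).$$
There are $n+1$ indices $j$, so one of them satisfies none of these $n$ inequalities. For that index, the definition of $m$ and the bound $m^j(t_*)\ge r/2$ give
$$m^j(t_*+\tau)\ge2c_1re^{a\tau}/n,\qquad0\le\tau\le n.$$
Also, $|w^j|\le Lc_1r/n$ on $(t_*,t_*+n]$. Since $c_1/n\le1/2$, this is a test solution with reserve $c_1re^{an}/n\ge2r$ at $t_*+n$. Tightening and repeating produces reserves larger than $\bar m$, a contradiction. ∎

The next lemma gives the threshold. It is stated for time-varying plants so that it covers both the LTI and the LPV case.

**Lemma 6.** Fix an admissible $\theta$. Suppose there is $\kappa>0$ such that, for every $t_*\ge0$, there are a hidden motion on $[0,t_*]$ and a linear map $\ell$ with these properties:

1. $Hx_h(t)=0$ and $|x_h(t)|+|w_h(t)|\le e^{-\mu(t_*-t)}$ on $[0,t_*]$, and $|\ell x_h(t_*)|\ge1$.
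2. Every solution on $[t_*,\infty)$ with bounded $x$, $w=0$ and $d=0$ satisfies $|\ell x(t_*)|\le\kappa\int_0^\infty e^{-\mu\tau}|z(t_*+\tau)|d\tau$.

Then every controller is defeated for $L>34\kappa/\mu$.

*Proof.* Use reserves with $a=\mu$. Call $r\,m(t_*)$ the *value* of a reserve $r$ at $t_*$. Values are at most $\bar m^2$. Tightening does not decrease the value, because $e^{\mu t}m(t)$ is nondecreasing. It thus suffices to turn a tight reserve, whose value is $r^2$, into a reserve of value at least $2r^2$.

Add $\pm(Lr/2)(x_h,w_h)$ on $[0,t_*]$, with the sign chosen so that $|\ell x(t_*)|\ge Lr/2$ afterwards. This leaves $m$ unchanged on $[0,t_*]$, and the new test solution has reserve $r/2$ at $t_*$. For this solution define
$$V(\tau)=\frac{e^{\mu\tau}m(t_*+\tau)}{r},\qquad v(\tau)=e^{-2\mu\tau}V(\tau),\qquad\underline v(\tau)=\min_{[0,\tau]}v.$$
The function $V$ is continuous and nondecreasing, with $V(0)=1$. Property 2 and $|z|\le m$ imply
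$$L\le2\kappa\int_0^\infty v(\tau)\,d\tau. \tag{23}$$
By (21), the solution has reserve $\frac r2e^{\mu\tau}\underline v(\tau)$ at $t_*+\tau$. Its value is $\frac{r^2}{2}\underline v(\tau)V(\tau)$. We are therefore done unless
$$\underline v(\tau)V(\tau)<4\qquad\text{for all }\tau\ge0. \tag{24}$$

Suppose (24) holds. Let $\tau_j$ be the first time at which $V=2^j$, and put $g_j=e^{-2\mu\tau_j}$, with $g_j=0$ if there is no such time. Integrating over the intervals $[\tau_j,\tau_{j+1})$ gives
$$\int_0^\infty v\le\frac1\mu\sum_{j\ge0}2^jg_j.$$
Let $j\ge1$ and $\tau_j<\infty$. The minimum of $v$ on $[0,\tau_j]$ is attained in some $[\tau_i,\tau_{i+1}]$ with $i<j$, and there $v\ge2^ig_{i+1}$. By (24), $2^{i+j}g_{i+1}<4$. Hence
$$\sum_{k=i+1}^j2^kg_k\le2^{j+1}g_{i+1}<8\cdot2^{-i}.$$
Repeat with $i$ in place of $j$ until $i=0$. The resulting indices are distinct, so $\sum_{k=1}^j2^kg_k\le16$. Thus $\int_0^\infty v\le17/\mu$, and (23) gives $L\le34\kappa/\mu$, a contradiction. ∎

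### B. The threshold for LTI plants

From here on, $c$ denotes constants independent of $L$, $T$ and $\epsilon$. A constant $c_T$ may depend on $L$ and $T$, and $c_\epsilon$ may also depend on $\epsilon$.

**Theorem 1.** Let the plant (1) be LTI and satisfy Assumption 3, and let $\mu>0$.

(a) If (6) holds and $\mu>\lambda^*$, then $L^*(\mu)=\infty$. For every $L$ there are $T$ and $\epsilon$ such that the baseline controller, augmented by the linear periodic controller (14)–(16), tolerates $(L,\mu)$.

(b) If (6) fails, or if (6) holds and $\mu<\lambda^*$, then every controller is defeated for all sufficiently large $L$. In particular, $L^*(\mu)<\infty$.

(c) Suppose (6) holds and some $\lambda\in\Lambda$ with $\operatorname{Re}\lambda=\lambda^*$ is a semisimple eigenvalue of both $S$ and $F$. Then the conclusion of (b) also holds for $\mu=\lambda^*$. Hence $L^*$ is bounded on $(0,\lambda^*]$ and infinite on $(\lambda^*,\infty)$.

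*Proof.* (a) By Lemma 1, assume that $A$ is Hurwitz. Fix $a\in(\lambda^*,\mu)$. Choose $\alpha_0>0$ so that the eigenvalues of $A$ and the poles of $Q_s$ have real part below $-\alpha_0$, and let $\alpha=\min\{\alpha_0,1/(2T)\}$.

The signal $x_w=x-x_u$ satisfies $\dot x_w=Ax_w+Ew+d$, and $\tilde y=Cx_w+\nu$. Put $\xi=q-\Pi x_w$. By (10) and (11), within each period
$$\dot\xi=A_q\xi+B_q\nu-\Pi d,$$
so $w$ does not enter this equation. We have $\xi(0)=-\Pi x_0$, while (13) and (15) give $|\xi(kT)|\le cW_k+c\mathcal E(kT)$. Since $J_k=\xi(kT)-\xi(kT^-)$ and $|e^{A_qt}|\le ce^{at}$,
$$|J_k|\le cW_k+ce^{aT}W_{k-1}+c_T\mathcal E(kT). \tag{25}$$

Next write $u=-\mathcal CQ_s\tilde y-C_q\Pi x_w-u_\xi$, where $u_\xi=C_q\xi+R(t-kT)J_k$. Let $x_\xi$ be the response of $(A,B)$ to $u_\xi$ from zero, and put $\sigma=x_\xi-\Sigma\xi$. By (10),
$$\dot\sigma=A\sigma+BR(t-kT)J_k-\Sigma(B_q\nu-\Pi d)\quad\text{on }I_k.$$
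Moreover, $\sigma(0)=\Sigma\Pi x_0$, and $\sigma$ jumps by $-\Sigma J_k$ at $kT$. The contribution of $J_k$ to $\sigma(kT+\tau)$ is
$$e^{A\tau}\Big(-\Sigma+\int_0^\tau e^{-As}BR(s)\,ds\Big)J_k,$$
which vanishes for $\tau\ge1$ by (13). Since $H\Sigma=0$, we have $Hx_\xi=H\sigma$. Therefore
$$|Hx_\xi(t)|\le c|J_k|e^{-\mu(t-kT)}+c\mathcal E(t),\qquad t\in I_k.$$

The remaining part of $z$ is
$$z+Hx_\xi=Hx_w-\mathcal T_2\mathcal CQ_s\tilde y-\mathcal T_2C_q\Pi x_w.$$
Its response to $x_0,d,\nu$ is bounded by $c_\epsilon\mathcal E$. By (12), its transfer matrix from $w$ is
$$(1-\mathcal C)\mathcal T_0=\epsilon\,s\mathcal T_0\sum_{j=1}^l(1+\epsilon s)^{-j}.$$
In the norm $\|\cdot\|_{\alpha,t}$, the proper matrix $s\mathcal T_0$ has gain at most $c$, and $(1+\epsilon s)^{-1}$ has gain at most $2$. Consequently,
$$|z(t)|\le c|J_k|e^{-\mu(t-kT)}+c\epsilon\|w\|_{\alpha,t}+c_\epsilon\mathcal E(t),\qquad t\in I_k. \tag{26}$$

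By (25) and (26), Lemma 3 applies with $b=\mu$, $p_k=|J_k|$ and $\delta=c\epsilon\|w\|_{\alpha,t}+c_\epsilon\mathcal E$. It fixes $T$ independently of $\epsilon$ and gives
$$|J_k|+\|w\|_{\alpha,t}\le c_T\epsilon\|w\|_{\alpha,t}+c_\epsilon\mathcal E(t),\qquad t\in I_k.$$
Choose $\epsilon$ with $c_T\epsilon\le1/2$. Then $w$ and $J_k$ are bounded by $c_\epsilon\mathcal E$. The same bound follows in turn for $x_w$, $\xi$, $q$, $u$ and $x$. This proves (3).

(b), (c) If (6) fails, apply Lemma 4 or Lemma 5. Otherwise take $\lambda\in\Lambda$ with real part $\lambda^*$, semisimple in case (c). Let $Z_S$ and $Z_F$ be the real spectral projections of $S$ and $F$ for $\{\lambda,\bar\lambda\}$. In both cases,
$$|e^{-S\tau}Z_S|+|e^{-F\tau}Z_F|\le ce^{-\mu\tau},\qquad\tau\ge0.$$
From $FPN=PNS$ and $\lambda\in\Lambda$ we get $Z_FPN=PNZ_S\ne0$. Choose $h\in\operatorname{im}Z_S$ with $Z_FPNh\ne0$, and set
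$$x_h(t)=Ne^{S(t-t_*)}h,\qquad w_h(t)=Ke^{S(t-t_*)}h,\qquad\ell=\frac{Z_FP}{|Z_FPNh|}.$$
For $h$ small enough, Property 1 of Lemma 6 holds because $HN=0$. Property 2 follows by multiplying (20) by $Z_F$. Lemma 6 proves (b) and the first claim of (c). The last claim follows from (a) and the monotonicity of $L^*$. ∎

*Remark 3.* For state feedback with an uncertainty driven by the whole state, $C=H=I$. Then $N=0$ and $\ker P=\operatorname{im}B$, so (6) is exactly the matching condition. For other $H$, (6) admits unmatched uncertainties, as Section VI shows.

The next theorem shows that the time variation in (15) and (16) cannot be removed within linear control.

**Theorem 2.** Let the plant be LTI and satisfy (6) with $\lambda^*>0$. There is a finite $\bar L$ such that, for $L>\bar L$, no proper finite-dimensional LTI controller internally stabilizes the plant for all $w=\Delta z$ with constant real $\Delta$ and $|\Delta|\le L$.

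*Proof.* Suppose a controller does so. Let $(A_c,E_c,H_c)$ realize the nominal closed loop $\mathcal T$ from $w$ to $z$, with the plant state listed first. Put $P_c=[P\ 0]$ and $N_c=(N;0)$. Since $PB=0$ and $CN=0$,
$$GH_c=(sI-F)P_c-P_c(sI-A_c),\qquad E_cK=(sI-A_c)N_c-N_c(sI-S).$$
Together with $PE=0$, these identities give
$$(sI-F)^{-1}G\,\mathcal T(s)\,K(sI-S)^{-1}=PN(sI-S)^{-1}-P_c(sI-A_c)^{-1}N_c. \tag{27}$$
Fix a contour in the open right half-plane that encloses the spectra of $F$ and $S$. Since $A_c$ is Hurwitz, the integral of (27) over it equals $2\pi\mathrm i\,PN$.

Taking $\Delta$ with one nonzero entry shows that each entry $g$ of $L\mathcal T$ omits all real values of modulus at least $1$ in the right half-plane. Thus $\sqrt{1-g}$ is analytic there, has positive real part, and takes a value in $(0,\sqrt2)$ at $s=1$. By the Schwarz lemma, such functions are uniformly bounded on the contour. Hence $|PN|\le c/L$, with $c$ independent of the controller. Since $PN\ne0$, this bounds $L$. ∎

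### C. The threshold for LPV plants

We use Wirth's Gelfand formula [20] in the following form. *Under Assumption 1, $\lambda_\Theta$ is the supremum of the real parts of the Floquet exponents of $\dot\eta=F(\theta)\eta$ over all periodic admissible $\theta$.*

**Theorem 3.** Consider the plant (17) under Assumption 1, and let $\mu>0$.

(a) If Assumption 4 holds and $\mu>\lambda_\Theta$, then for every $L$ the controller of Section IV-B, with suitable $T$ and $\epsilon$, tolerates $(L,\mu)$.

(b) If Assumption 5 holds and $\mu<\lambda_\Theta$, then every controller is defeated for all sufficiently large $L$.

*Proof.* (a) Let $b=\min\{\beta,\mu\}$, choose $a$ with $\max\{0,\lambda_\Theta\}<a<b$, and let $\alpha=1/(2T)$. Put $p_k=|\hat\eta(kT)|$. The cutoff in (18) differs from $1$ only during two units of time in each period, and it makes $y_d$ locally Lipschitz across the resets. Hence
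$$|\hat\eta(t)|\le c\,p_ke^{-b(t-kT)}\ \text{ on }I_k,\qquad|y_d|+|\dot y_d|\le c|\hat\eta|\ \text{ a.e.} \tag{28}$$

Let $X$ collect $x_1-y_d,\ \epsilon x_2,\dots,\epsilon^{\rho-1}x_\rho$ and the state of $D(\epsilon s)$. By (17), (19) and (28),
$$\epsilon\dot X=A_fX+B_f\nu+\epsilon g,\qquad|g|\le c\left(|X|+|\hat\eta|+|\eta|+|w|+|d|\right).$$
The matrices $A_f,B_f$ do not depend on $\epsilon$, $A_f$ is Hurwitz, and $|X(0)|\le|x_0|$. For small $\epsilon$, variation of constants gives
$$\|X\|_{\alpha,t}\le c\epsilon\left(\|\hat\eta\|_{\alpha,t}+\|\eta\|_{\alpha,t}+\|w\|_{\alpha,t}\right)+c\mathcal E(t). \tag{29}$$

The admissible parameter trajectories on $[0,1]$ form a compact set in the uniform topology, so the observability Gramians are uniformly positive definite. The least-squares error does not depend on $u$. Thus $\tilde\eta=\eta-\hat\eta$ satisfies $|\tilde\eta(kT)|\le cW_k+c\mathcal E(kT)$. Within a period, $\dot{\tilde\eta}=F\tilde\eta+G(x_1-y_d)+d_0$, and so
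$$|\tilde\eta(t)|\le ce^{aT}W_k+c_T\left(\|X\|_{\alpha,t}+\mathcal E(t)\right),\qquad t\in I_k. \tag{30}$$
Finally, $|z|\le|y_d|+|X|$, and continuity of $\eta$ gives
$$p_k\le|\hat\eta(kT^-)|+|\tilde\eta(kT)|+|\tilde\eta(kT^-)|.$$
Therefore (7) and (8) hold with $\delta=c_T(\|X\|_{\alpha,t}+\mathcal E)$. Lemma 3 fixes $T$, and with (28) and (30) it yields
$$\|\hat\eta\|_{\alpha,t}+\|\eta\|_{\alpha,t}+\|w\|_{\alpha,t}\le c_T\left(\|X\|_{\alpha,t}+\mathcal E(t)\right).$$
Substitute this in (29) and take $\epsilon$ small. Then $X$, $\eta$ and $\hat\eta$ are bounded by $c_T\mathcal E$. Undoing the scaling gives (3).

(b) By the Gelfand formula, some periodic admissible $\theta$ has a Floquet exponent with real part greater than $\mu$. After doubling the period, $\Phi_\theta(t,0)=Y(t)e^{\bar Ft}$, with $\bar F$ real and $Y$ real, periodic and invertible. Let $Z\ne0$ be the spectral projection of $\bar F$ for $\operatorname{Re}s>\mu$. For a small nonzero $h\in\operatorname{im}Z$, set
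$$\eta_h(t)=Y(t)e^{\bar F(t-t_*)}h,\quad x_h=(0,\dots,0,\eta_h),\quad w_h=K(\theta)\eta_h,\quad\ell x=\frac{ZY(t_*)^{-1}\eta}{|h|}.$$
By Assumption 5, this is a hidden motion, and it has Property 1 of Lemma 6. When $d=0$, the variable $\chi=ZY^{-1}\eta$ satisfies $\dot\chi=\bar F\chi+ZY^{-1}Gz$. Property 2 follows as in (20), with $\kappa$ independent of $t_*$ by periodicity. Lemma 6 applies. ∎

**Corollary 1.** Consider (17) under Assumptions 1, 4 and 5, with $|\lambda_\Theta|<\mu\le\beta$. Let $\alpha^*$ be the supremum of the rates $\alpha$ such that, for every $L$, some controller achieves (3) with that rate. Then
$$\alpha^*=\frac{\mu-\lambda_\Theta}{2}.$$

*Proof.* For $0<\alpha<\mu$, multiply all signals except $\theta$ by $e^{\alpha t}$. This maps controllers to controllers and preserves the form (17), observability and Assumption 5. It replaces $(\lambda_\Theta,\beta,\mu)$ by $(\lambda_\Theta+\alpha,\beta-\alpha,\mu-\alpha)$.

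If $\alpha<(\mu-\lambda_\Theta)/2$, Theorem 3(a) applies to the transformed plant and gives (3) with rate $\alpha$ for the original one. If $(\mu-\lambda_\Theta)/2<\alpha<\mu$, Theorem 3(b) shows that for large $L$ no controller bounds $e^{\alpha t}|x(t)|$ uniformly over the test solutions. This excludes $\alpha$ and every larger rate. ∎

*Remark 4.* Every minimal single-input single-output LTI plant with $E=B$ and $H=C$ has a normal form (17) satisfying Assumptions 4 and 5, with $\beta$ as large as desired. Here $\lambda_\Theta$ is the largest real part of a plant zero. This is the plant structure of [2, Ch. 4]. A dominant real zero at $\lambda>0$ therefore places no limit on the size of output-driven unmodeled dynamics at the input, provided their poles lie to the left of $-\mu$ for some $\mu>\lambda$.

## VI. An Illustrative Example

Consider
$$\dot x_1=x_2+w_1,\qquad\dot x_2=\eta+u+w_2,\qquad\dot\eta=\theta\eta+x_1,\qquad y=z=x_1,$$
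with $\theta\in[1,2]$ and any positive rate bound. The plant is non-minimum phase at every operating point, and $w_1$ is unmatched. Here $\lambda_\Theta=2$. Assumption 4 holds with $K_\eta=-5$ and $\beta=3$. By Theorem 3, $L^*(\mu)=\infty$ for $\mu>2$.

For $\mu=2$, freeze $\theta=2$. Lemma 6 applies with
$$x_h=\tfrac12(0,0,1)e^{2(t-t_*)},\qquad w_h=\tfrac12(0,-1)e^{2(t-t_*)},\qquad\ell x=2\eta,\qquad\kappa=2.$$
Hence $L^*(\mu)\le34$ for all $\mu\le2$.

A conventional LPV controller is LTI when $\theta\equiv2$. Identity (27) then holds with $P=N^\top=(0,0,1)$, $F=S=2$, $G=1$ and $K=(0,-1)^\top$. It shows that the closed-loop transfer function from $w_2$ to $z$ vanishes at $s=2$ and has derivative $-1$ there. The map $2\zeta/(1+\zeta^2)$, with $\zeta=(s-2)/(s+2)$, takes the right half-plane conformally onto the plane slit along the real values of modulus at least $1$. Its derivative at $s=2$ is $1/2$, so the Schwarz lemma gives $L\le1/2$.

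| Controllers | Uncertainty | Margin |
|---|---|---|
| LPV, of any order | constant gains | at most $1/2$ |
| All causal controllers | (2) with $\mu\le2$ | at most $34$ |
| Periodic controller (18), (19) | (2) with $\mu>2$ | infinite |

If an uncertainty also enters the equation for $\eta$, then $PE\ne0$ at frozen $\theta$. If $z$ also contains $\eta$, then $HN\ne0$. By Lemmas 4 and 5, either change makes the margin finite for every $\mu$.

## VII. Conclusion

For LTI plants satisfying Assumption 3, the control and estimation conditions (6) are necessary for tolerating fading-memory uncertainties of arbitrary size. When they hold, coupled unstable zeros limit every controller if the uncertainty forgets more slowly than the zeros grow. If it forgets faster, a linear periodic controller removes the limit. The same threshold holds for the LPV plants (17) under Assumptions 4 and 5.

The results have several limits. Bandwidth and noise gain in the construction grow with $L$, and no uniform time-delay margin is claimed. The converses for arbitrary controllers use uncertainties with memory, so they need not hold for the smaller memoryless class. The boundary $\mu=\lambda^*$ without semisimplicity, general plants with imaginary-axis zeros, and unknown input gains are not settled here.

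## Appendix: Proof of Lemma 2

Fix $\lambda$ with $\operatorname{Re}\lambda>0$. Let $\hat w$ be a rational column and $\hat g$ a rational row such that $\mathcal T_3\hat w$ and $\hat g\mathcal T_2$ are analytic at $\lambda$. We first prove two claims.

*Claim 1: $\mathcal T_1\hat w$ and $\hat g\mathcal T_1$ are analytic at $\lambda$.*

Put $\hat x=(sI-A)^{-1}E\hat w$. For $j\ge1$, let $x_j$ and $w_j$ be the coefficients of $(s-\lambda)^{-j}$ in $\hat x$ and $\hat w$. Only finitely many are nonzero, and
$$Ax_j+Ew_j=\lambda x_j+x_{j+1},\qquad Cx_j=0. \tag{31}$$
This is a complex solution of (4), and its real and imaginary parts form a real solution. By maximality, each $x_j$ lies in the complexification of $\operatorname{im}N$. Hence $Hx_j=0$, and $\mathcal T_1\hat w=H\hat x$ is analytic at $\lambda$.

Dually, the coefficients of the principal part of $\hat p=\hat gH(sI-A)^{-1}$ lie in the complexified row space of $P$. Since $PE=0$, the row $\hat g\mathcal T_1=\hat pE$ is analytic at $\lambda$.

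*Claim 2: If $\lambda\notin\Lambda$, then $\hat g\mathcal T_1\hat w$ is analytic at $\lambda$.*

Multiplying (31) by $P$ gives $(F-\lambda I)Px_j=Px_{j+1}$. Since $F-\lambda I$ is injective on the complexification of $\operatorname{im}PN$, downward induction gives $Px_1=0$.

Let $\hat x_+$ and $\hat w_+$ be the analytic parts of $\hat x$ and $\hat w$ at $\lambda$. Then $(sI-A)\hat x_+=E\hat w_+-x_1$, and so
$$\hat g\mathcal T_1\hat w=\hat gH\hat x_+=\hat p\,(sI-A)\hat x_+=\hat pE\hat w_+-\hat px_1.$$
The first term is analytic by Claim 1. The second is analytic because $Px_1=0$.

*Construction of $Q$.* Take Smith–McMillan forms $\mathcal T_2=U_2D_2V_2$ and $\mathcal T_3=U_3D_3V_3$, with real unimodular polynomial factors $U_i,V_i$. Let $a_1,\dots,a_{r_2}$ and $b_1,\dots,b_{r_3}$ be the nonzero diagonal entries of $D_2$ and $D_3$. They are stable, and by Assumption 3 they have no zeros on the imaginary axis. Write $U_2^{-1}\mathcal T_1V_3^{-1}=(t_{ij})$, and let $e_j$ denote the coordinate vectors.

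For $j>r_3$, apply Claim 1 at $\lambda=1$ to $\hat w=V_3^{-1}e_j/(s-1)^k$ for every $k$. It shows that $t_{ij}=0$ for all $i$. Likewise, $t_{ij}=0$ for $i>r_2$.

For $i\le r_2$ and $j\le r_3$, apply the claims to $\hat w=V_3^{-1}e_j/b_j$ and $\hat g=e_i^\top U_2^{-1}/a_i$. They show that $t_{ij}/b_j$ and $t_{ij}/a_i$ are stable, and that all poles of $t_{ij}/(a_ib_j)$ in $\operatorname{Re}s\ge0$ belong to $\Lambda$.

Let $\tilde Q$ have the entries $t_{ij}/(a_ib_j)$ in this leading block and zeros elsewhere. Then $D_2\tilde QD_3=(t_{ij})$, and both $D_2\tilde Q$ and $\tilde QD_3$ are stable. Hence $Q=V_2^{-1}\tilde QU_3^{-1}$ has all the required properties. ∎
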